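\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{asmp}{Assumption}
\newtheorem{Def}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\MSE}{\mathrm{MSE}}
\renewcommand{\hat}{\widehat}

\title{A Short Proof of the Bias-variance Decomposition\\
for Off-policy Evaluation with Abstracted States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy evaluation (OPE) estimates the value of one policy from data
collected under another, and state abstraction is one way to scale it to large
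problems. \citet{hao2024} gave a bias-variance decomposition for the mean
squared error (MSE) of four OPE estimators on an abstract state space. We give
a short, self-contained proof. (i) The doubly robust estimating function is
affine in each nuisance function, so its plug-in error lies in a fixed
finite-dimensional space. Cauchy--Schwarz then replaces the covering and
concentration arguments, and removes a logarithm. One further elementary lemma
makes the constants independent of the number of states for all VC-type
classes. (ii) The bound for sequential importance sampling follows from a
single martingale identity. (iii) Read literally, the original statement is
false: its importance sampling bound has a spurious factor $T^{-2}$, and its
definition of a Markov abstraction is weaker than the property its proof uses.
We give two-state counterexamples and prove the corrected statement for every
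abstraction that the definition allows.
\end{abstract}

\section{Introduction}

\textbf{Motivation.}
OPE becomes harder as the state space grows, which suggests merging states
before estimating anything. To judge such a step, one needs to know how the
error of an estimator depends on the abstraction. The main theorem of
\citet[Theorem~1]{hao2024} addresses this for the Q-function-based estimator,
sequential and marginalized importance sampling (SIS and MIS), and double
reinforcement learning (DRL).

The difficulty is that the nuisance functions of DRL are fitted and evaluated
on the same data. The original proof splits the plug-in error into three sums,
discretizes both function classes, applies Bernstein's inequality and a union
bound to two of the sums, and converts the tail bounds into moment bounds. For
SIS, it iterates the law of total variance with truncated Q-functions. We show
that second-moment calculations are enough.

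\textbf{Contributions.}
\begin{enumerate}[leftmargin=*]
\item We treat the whole plug-in error of DRL as one function of a trajectory
and expand it in an orthonormal basis. This proves the decomposition for any
given finite MDP with no net, tail bound or logarithmic factor. For linear
function classes, the constant involves the number of features and not the
number of states. For nonlinear VC-type classes, we remove the number of
states by a short argument based on $\cosh x\le e^{x^2/2}$. No concentration
or maximal inequality is quoted.
\item We bound the variance of SIS in one display, using the martingale
property of the cumulative importance ratio.
\item We identify the parts of the original statement that cannot hold as
printed, and prove what holds in their place.
\end{enumerate}

\textbf{Organization.}
Section~\ref{sec:related} credits earlier work and Section~\ref{sec:prelim}
fixes the setting. Section~\ref{sec:main} states the theorem and compares it
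with the original. Section~\ref{sec:toy} contains the counterexamples and
Section~\ref{sec:conclusion} discusses limitations. The proofs are in
Appendix~\ref{sec:proofs}.

\section{Related work}\label{sec:related}

\textbf{Off-policy evaluation.}
SIS is due to \citet{precup2000}, and MIS to \citet{liu2018}. The doubly robust
estimator studied here, and the fact that its bias is a product of nuisance
errors, come from \citet{kallus2022}; see also \citet{tang2020}.
\citet{uehara2020} showed that the linear Q-function-based and MIS estimators
coincide, and \citet{hao2024} use their formulas to reduce both to DRL. We
rederive these facts.

\textbf{State abstraction.}
Model-irrelevance is discussed by \citet{li2006}, and Markov state abstractions
by \citet{allen2021}. \citet{pavse2023} use abstraction to reduce the variance
of the MIS ratio. The closest work is \citet{hao2024}, whose proof is the only
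previous proof of their theorem known to us.

\textbf{Empirical processes.}
Our two auxiliary lemmas use established ideas. Lemma~\ref{lem:linear} is the
standard computation for finite-dimensional classes
\citep[Section~2.5, Example~1]{koltchinskii2006}. Our observation is that it
applies to the entire DRL error, product term included. Bounds like that of
Lemma~\ref{lem:swap} are usually obtained from entropy integrals and a
deviation inequality \citep[Section~5]{cck2014}. Our proof instead combines
the swapping argument of \citet{vc1971}, in an exponential form similar to
that of \citet{catoni2007}, with a negative quadratic offset as in
\citet{liang2015} and \citet{zh2016}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Data, abstraction and value}

\textbf{Data.}
We observe $N\ge2$ i.i.d.\ trajectories $Z_1,\dots,Z_N$. Each records the
first $T$ transitions $(S_t,A_t,R_t,S_{t+1})$ of a Markov decision process
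(MDP) with finite state and action spaces $\mathcal S$ and $\mathcal A$. Given
the past, $A_t$ is drawn from a behavior policy $b(\cdot|S_t)$, and then
$(R_t,S_{t+1})$ from a law that depends only on $(A_t,S_t)$. A target policy
$\pi$ has value $J(\pi)=\E^\pi\sum_{t\ge1}\gamma^{t-1}R_t$, where
$\gamma\in(0,1)$. We write $H=(1-\gamma)^{-1}$.

For a function $f$ of a trajectory, let $P_Nf=N^{-1}\sum_if(Z_i)$ and let $Pf$
be its integral under the trajectory law. If $f$ depends on the data, it is
held fixed in this integral.

\textbf{Abstraction.}
Given a map $\phi$ from $\mathcal S$ onto $\mathcal X$, put $X_t=\phi(S_t)$,
$U_t=(A_t,X_t)$ and $\cH_t=\sigma(U_1,\dots,U_t)$.

\begin{Def}[$\pi$-irrelevance]
$\phi$ is $\pi$-irrelevant if $\pi(\cdot|s)$ depends on $s$ only through
$x=\phi(s)$. We then write $\pi(\cdot|x)$.
\end{Def}

\begin{Def}[Markov state abstraction]\label{def:msa}
$\phi$ is a Markov state abstraction (MSA) if there are functions $r$ and $p$
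such that, for all $t$ and $x$,
\begin{equation}\label{eq:msa}
\E[R_t|\cH_t]=r(U_t),\qquad \Prob(X_{t+1}=x|\cH_t)=p(x|U_t).
\end{equation}
We call $\phi$ MDP-preserving if \eqref{eq:msa} still holds when
$R_1,\dots,R_{t-1}$ are added to the conditioning.
\end{Def}

Under stationarity, \eqref{eq:msa} is Definition~2 of \citet{hao2024}. Their
proof treats the abstract data as generated by an MDP, which requires the
MDP-preserving property.

\textbf{Value and ratios.}
The abstract MDP has mean reward $r$, transition kernel $p$, and the law of
$X_1$ as its initial law. Let $Q$, $V$ and $J_\phi=\E V(X_1)$ be the
Q-function, value function and value of $\pi$ in this MDP, and let $\mu_t^\pi$
be the law of its $t$th action-state pair under $\pi$. With $\mu$ the law of
$U_1$ in the data, the MIS and SIS ratios are
\[
w=\frac{\sum_{t\ge1}\gamma^{t-1}\mu_t^\pi}{H\mu},\qquad
\rho_{1:t}=\prod_{j=1}^t\frac{\pi(A_j|X_j)}{b_j(A_j)},\quad\text{where }
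b_j(a)=\Prob(A_j=a|\cH_{j-1},X_j).
\]
Thus the abstract behavior policy may depend on the history. Every MSE below
is taken about $J_\phi$; Proposition~\ref{prop:ident} relates $J_\phi$ to
$J(\pi)$.

\subsection{The four estimators}

For a function $q$ on $\mathcal A\times\mathcal X$, write
\[
\|q\|^2=\E q(U_1)^2,\qquad
\bar q(x)=\sum_a\pi(a|x)q(a,x),\qquad
D_tq=\gamma\bar q(X_{t+1})-q(U_t).
\]
Let $\hat Q$ and $\hat w$ be estimates of $Q$ and $w$, possibly computed from
the same data.

\textbf{Method 1 (Q-function-based).}
The estimate is $P_N[\sum_a\pi(a|X_1)\hat Q(a,X_1)]$.

\textbf{Method 2 (SIS).}
The estimate is $P_NG$, where $G=\sum_{t=1}^T\gamma^{t-1}\rho_{1:t}R_t$.

\textbf{Method 3 (MIS).}
The estimate is $P_N[HT^{-1}\sum_{t=1}^T\hat w(U_t)R_t]$.

\textbf{Method 4 (DRL).}
The estimate is $P_N\psi(\hat Q,\hat w)$, where
\[
\psi(q,\omega)=\bar q(X_1)+\frac HT\sum_{t=1}^T\omega(U_t)(R_t+D_tq).
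\]

\textbf{Linear function approximation.}
For a feature vector $\varphi$ on $\mathcal A\times\mathcal X$, put
\[
\hat\Sigma=-P_N\Big[\frac1T\sum_t\varphi(U_t)(D_t\varphi)^\top\Big],\qquad
\hat r=P_N\Big[\frac1T\sum_t\varphi(U_t)R_t\Big],\qquad
\hat\nu=P_N\bar\varphi(X_1).
\]
The linear estimates are $\hat Q=\varphi^\top\hat\beta$ and
$\hat w=\varphi^\top\hat\alpha$, where $\hat\Sigma$ is assumed invertible and
\begin{equation}\label{eq:normal}
\hat\Sigma\hat\beta=\hat r,\qquad H\hat\Sigma^\top\hat\alpha=\hat\nu.
\end{equation}

\section{The bias-variance decomposition}\label{sec:main}

We use the assumptions of \citet{hao2024}, giving names to their constants.

\begin{asmp}[Boundedness]\label{a:bounded}
$|R_t|\le R_{\max}$.
\end{asmp}
\begin{asmp}[Coverage]\label{a:coverage}
For some $B\ge1$, $\pi(a|s)\le B\,b(a|s)$ for all $a$ and $s$.
\end{asmp}
\begin{asmp}[Stationarity]\label{a:stationary}
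The law of $(S_t,A_t,R_t)$ does not depend on $t$.
\end{asmp}
\begin{asmp}[Nuisance estimates]\label{a:nuisance}
(i) $\hat Q$ and $\hat w$ lie in fixed classes $\cQ$ and $\cW$, bounded in
absolute value by $HR_{\max}$ and $B$. (ii) Both classes are of VC type, with
these bounds as envelopes. (iii) Almost surely,
$\|\hat Q-Q\|\le HR_{\max}\kappa_q$ and $\|\hat w-w\|\le\kappa_w$.
\end{asmp}

Three remarks complete the setting. (i) Coverage gives
\begin{equation}\label{eq:cover}
\pi(a|x)\Prob(X_1=x)\le B\mu(a,x).
\end{equation}
By stationarity, $p$ leads from the support of $\mu$ into the support of
$X_1$. Hence the abstract MDP under $\pi$ never leaves the support of $\mu$,
where $Q$ and $w$ are well defined and finite. We set both to zero elsewhere,
and take $B$ large enough that $w\le B$. (ii) A class with constant envelope
$F$ is of VC type if, for every finitely supported probability measure $m$ and
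every $\epsilon\in(0,1]$, it contains an $\epsilon F$-net in $L^2(m)$ of size
at most $(\Lambda/\epsilon)^v$ \citep[Definition~2.1]{cck2014}. We take
$\Lambda\ge e$ and $v\ge1$ common to both classes. (iii) Let $d$ be the larger
of the dimensions of the linear spans of $\cQ$ and $\cW$. Always
$d\le|\mathcal X||\mathcal A|$, and for linear classes $d$ is at most the
number of features.

Put $\kappa=\max(\kappa_q,\kappa_w)$, $L=v\log(\Lambda N)$ and
$\delta_t=R_t+\gamma V(X_{t+1})-Q(U_t)$. Define
\[
\sigma^2=\Var[V(X_1)]+\frac{H^2}{T}\Var[w(U_1)\delta_1]+\Gamma,\qquad
\Gamma=\frac{2H^2}{T^2}\sum_{1\le s<t\le T}\E[w(U_s)\delta_s\,w(U_t)\delta_t].
\]

\begin{theorem}[Bias-variance decomposition]\label{thm:main}
Let Assumptions~\ref{a:bounded}--\ref{a:nuisance} hold, and let $\phi$ be a
$\pi$-irrelevant MSA.
\begin{itemize}[leftmargin=*]
\item For \textbf{DRL}, with an absolute constant $C$,
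\begin{equation}\label{eq:root}
\Big|\sqrt{\MSE}-\frac{\sigma}{\sqrt N}\Big|\le CB^{3/2}H^2R_{\max}
\Big[\kappa_q\kappa_w+\min\Big\{\frac{(d+1)\kappa}{\sqrt N},\
\kappa\sqrt{\frac LN}+\frac LN\Big\}\Big].
\end{equation}
Consequently, with an implied constant depending only on $B$, $\Lambda$ and
$v$,
\begin{equation}\label{eq:drl}
\MSE=\frac{\sigma^2}{N}+O\Big(H^4R_{\max}^2\Big[
\frac{\max(\kappa,N^{-1/2})\log N}{N}
+\frac{\kappa_q\kappa_w}{\sqrt N}+\kappa_q^2\kappa_w^2\Big]\Big).
\end{equation}
If $\phi$ is MDP-preserving, then $\Gamma=0$.
\item Under linear function approximation, the \textbf{Q-function-based} and
\textbf{MIS} estimates equal the DRL estimate, and so satisfy \eqref{eq:root}
and \eqref{eq:drl}.
\item For \textbf{SIS} with known ratios,
\begin{equation}\label{eq:sis}
\MSE\le\frac{(1+\gamma)HR_{\max}^2}{N}\sum_{t=1}^T\gamma^{2t-2}\E\rho_{1:t}^2
+\gamma^{2T}H^2R_{\max}^2.
\end{equation}
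\end{itemize}
\end{theorem}

We now compare this with Theorem~1 of \citet{hao2024}.
\begin{enumerate}[leftmargin=*]
\item \emph{When the abstract data form an MDP, their first two claims are
recovered in full.} In this case \eqref{eq:drl} is their expansion, uniformly
in $T$ and in the number of states. They display $H^2$ in the remainder, so a
further factor $H^2$ belongs to their implied constant. Example~III shows that
this factor is necessary.
\item \emph{For a given finite MDP or feature map, the remainder improves.}
The first entry of the minimum in \eqref{eq:root} replaces
$\max(\kappa,N^{-1/2})\log N$ by $\kappa$, with a constant depending on $B$
and $d$. Its proof does not use the VC condition.
\item \emph{For a general MSA, the term $\Gamma$ is needed.} It is absent from
their formula, and Example~I shows that it can be of leading order.
\item \emph{Their SIS bound is false as printed.} It has $4H^2/T^2$ in place
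of $(1+\gamma)H$. The factor $T^{-2}$ arises because their proof divides the
estimator by $T$, and Example~I refutes the bound with or without that
division. Inequality \eqref{eq:sis} is stronger than their bound with
$T^{-2}$ deleted.
\end{enumerate}

Definition~\ref{def:msa} alone does not force $J_\phi=J(\pi)$ (Example~II).
Equality does hold for each of the two types of abstraction used by
\citet{hao2024}. Their type-I abstractions are \emph{model-irrelevant}: the
mean of $R_t$ and the law of $X_{t+1}$ given $(A_t,S_t)$ depend only on $U_t$.
Their type-II abstractions are $b$-irrelevant.

\begin{prop}[Identification]\label{prop:ident}
Let Assumptions~\ref{a:bounded}--\ref{a:stationary} hold, and let $\phi$ be a
$\pi$-irrelevant MSA. If $\phi$ is model-irrelevant or $b$-irrelevant, then
$J_\phi=J(\pi)$. In the first case, $\phi$ is also MDP-preserving.
\end{prop}

\section{Toy examples}\label{sec:toy}

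Each example has two states, a uniform initial law and $R_{\max}=1$, and
satisfies all four assumptions. Note that $\psi(q,1)=HT^{-1}\sum_tR_t$ for
every constant $q$.

\textbf{Example I (Absorbing states).}
Take one action, absorbing states $0$ and $1$, and $R_t=S_t$.
\begin{itemize}[leftmargin=*]
\item Let $\phi$ be the identity, so that $\rho_{1:t}=1$ and
$G=H(1-\gamma^T)S_1$. As $T\to\infty$, the MSE of SIS tends to $H^2/(4N)$, or
to $H^2/4$ if the estimator is divided by $T$. The printed bound tends to
zero.
\item Let $\phi$ be constant. This is an MSA with $Q=V=H/2$, $w=1$ and
$\delta_t=S_1-1/2$. With exact nuisance functions, DRL equals $HP_NS_1$ and
has MSE $H^2/(4N)$. Omitting $\Gamma$ gives
$H^2/(4NT)+O(N^{-3/2}\log N)$, which is wrong for every $T\ge2$.
\end{itemize}

\textbf{Example II (Confounding).}
Let the states be i.i.d.\ on $\{0,1\}$, with $\mathcal A=\{0,1\}$,
$b(s|s)=3/4$, $R_t=\mathbf 1\{A_t=S_t\}$ and $\pi$ uniform. The constant
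abstraction is $\pi$-irrelevant and MDP-preserving. With exact nuisance
functions, DRL converges to $J_\phi=3H/4$, whereas $J(\pi)=H/2$.

\textbf{Example III (Dependence on $\gamma$).}
Let the states be i.i.d.\ on $\{-1,1\}$, with one action, zero rewards and
$\phi$ the identity. Take $\hat Q(s)=Hs$ and $\hat w(s)=1+s$. Then $B=2$,
$\kappa_q=\kappa_w=1$ and $\sigma=J_\phi=0$. The DRL estimate has mean $-H^2$,
so its MSE is at least $H^4$.

\section{Conclusion}\label{sec:conclusion}

The corrected decomposition follows from the affine structure of the DRL
estimating function and the martingale property of the SIS ratio. Two
limitations are shared with the original theorem: the abstraction is fixed
rather than learned, and the rates $\kappa_q$ and $\kappa_w$ are hypotheses.
We have not revisited the subsequent comparison of nested abstractions in
\citet[Theorem~2]{hao2024}. Example~I shows that such a comparison must account
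for $\Gamma$, which there cancels the entire apparent gain from abstraction.

\begin{thebibliography}{99}

\bibitem[Allen et~al.(2021)]{allen2021}
C.~Allen, N.~Parikh, O.~Gottesman and G.~Konidaris.
Learning Markov state abstractions for deep reinforcement learning.
\emph{NeurIPS}, 2021.

\bibitem[Catoni(2007)]{catoni2007}
O.~Catoni.
\emph{PAC-Bayesian Supervised Classification: The Thermodynamics of
Statistical Learning}. Institute of Mathematical Statistics, 2007.
arXiv:0712.0248.

\bibitem[Chernozhukov et~al.(2014)]{cck2014}
V.~Chernozhukov, D.~Chetverikov and K.~Kato.
Gaussian approximation of suprema of empirical processes.
\emph{Annals of Statistics}, 42(4), 2014.

\bibitem[Hao et~al.(2024)]{hao2024}
M.~Hao, P.~Su, L.~Hu, Z.~Szab\'o, Q.~Zhao and C.~Shi.
Off-policy evaluation with deeply-abstracted states.
arXiv:2406.19531, 2024.

\bibitem[Kallus and Uehara(2022)]{kallus2022}
N.~Kallus and M.~Uehara.
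Efficiently breaking the curse of horizon in off-policy evaluation with double
reinforcement learning. \emph{Operations Research}, 70(6), 2022.

\bibitem[Koltchinskii(2006)]{koltchinskii2006}
V.~Koltchinskii.
Local Rademacher complexities and oracle inequalities in risk minimization.
\emph{Annals of Statistics}, 34(6):2593--2656, 2006.

\bibitem[Li et~al.(2006)]{li2006}
L.~Li, T.~J. Walsh and M.~L. Littman.
Towards a unified theory of state abstraction for MDPs. \emph{ISAIM}, 2006.

\bibitem[Liang et~al.(2015)]{liang2015}
T.~Liang, A.~Rakhlin and K.~Sridharan.
Learning with square loss: localization through offset Rademacher complexity.
\emph{COLT}, 2015.

\bibitem[Liu et~al.(2018)]{liu2018}
Q.~Liu, L.~Li, Z.~Tang and D.~Zhou.
Breaking the curse of horizon: infinite-horizon off-policy estimation.
\emph{NeurIPS}, 2018.

\bibitem[Pavse and Hanna(2023)]{pavse2023}
B.~S. Pavse and J.~P. Hanna.
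Scaling marginalized importance sampling to high-dimensional state-spaces via
state abstraction. \emph{AAAI}, 2023.

\bibitem[Precup et~al.(2000)]{precup2000}
D.~Precup, R.~S. Sutton and S.~Singh.
Eligibility traces for off-policy policy evaluation. \emph{ICML}, 2000.

\bibitem[Tang et~al.(2020)]{tang2020}
Z.~Tang, Y.~Feng, L.~Li, D.~Zhou and Q.~Liu.
Doubly robust bias reduction in infinite horizon off-policy estimation.
\emph{ICLR}, 2020.

\bibitem[Uehara et~al.(2020)]{uehara2020}
M.~Uehara, J.~Huang and N.~Jiang.
Minimax weight and Q-function learning for off-policy evaluation.
\emph{ICML}, 2020.

\bibitem[Vapnik and Chervonenkis(1971)]{vc1971}
V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their
probabilities. \emph{Theory of Probability and Its Applications}, 16(2), 1971.

\bibitem[Zhivotovskiy and Hanneke(2016)]{zh2016}
N.~Zhivotovskiy and S.~Hanneke.
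Localization of VC classes: beyond local Rademacher complexities.
arXiv:1606.00922, 2016.

\end{thebibliography}

\appendix
\section{Technical proofs}\label{sec:proofs}

\textbf{Notation.}
For a random variable $Y$, let $\|Y\|_2=(\E Y^2)^{1/2}$. By scaling the
rewards, we take $R_{\max}=1$. The classes to which we apply the lemmas are
continuously indexed by subsets of a Euclidean space, so suprema over them are
measurable.

\textbf{Auxiliary lemmas.}
In both lemmas, $\cF$ is a fixed class of bounded functions, and
$\hat f\in\cF$ is any data-dependent choice with $P\hat f^2\le s^2$ almost
surely. Lemma~\ref{lem:swap} is needed only for the second entry of the
minimum in \eqref{eq:root}. The proofs are in Sections~\ref{sec:pflinear}
and~\ref{sec:pfswap}.

\begin{lemma}\label{lem:linear}
If $\cF$ spans a space of dimension at most $k$, then
$\|(P_N-P)\hat f\|_2\le s\sqrt{k/N}$.
\end{lemma}

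\begin{lemma}\label{lem:swap}
Let $|f|\le K$ for all $f\in\cF$. Suppose that for any points
$z_1,\dots,z_{2N}$ there is a subset $\cF_0\subseteq\cF$ of size at most $M$
such that each $f\in\cF$ has some $f_0\in\cF_0$ with
$\sum_i|f(z_i)-f_0(z_i)|\le K$. Then, with $\ell=1+\log(9M)$,
\[
\|(P_N-P)\hat f\|_2\le 11\big(s\sqrt{\ell/N}+K\ell/N\big).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{MSE of DRL.}
Put $\psi_0=\psi(Q,w)$, $f_{q,\omega}=\psi(q,\omega)-\psi_0$ and
$\cF=\{f_{q,\omega}:q\in\cQ,\ \omega\in\cW\}$. Let $\hat f=f_{\hat Q,\hat w}$.
Whenever $|q|\le H$ and $|\omega|\le B$, we have $|R_t+D_tq|\le2H$ and
$|\psi(q,\omega)|\le3BH^2$.

\emph{Step 1: the oracle.}
By \eqref{eq:msa} and the Bellman equation, $\E[\delta_t|\cH_t]=0$. So in
$\psi_0=V(X_1)+HT^{-1}\sum_tw(U_t)\delta_t$, each term of the sum is centered
and uncorrelated with $V(X_1)$. By stationarity, $\psi_0$ has mean $J_\phi$
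and variance $\sigma^2$. If $\phi$ is MDP-preserving, conditioning on $\cH_t$
and $R_1,\dots,R_{t-1}$ shows that every term of $\Gamma$ vanishes. The error
of DRL is $(P_N\psi_0-J_\phi)+P_N\hat f$, so the triangle inequality gives
\begin{equation}\label{eq:triangle}
\big|\sqrt{\MSE}-\sigma/\sqrt N\big|\le\|P\hat f\|_2+\|(P_N-P)\hat f\|_2.
\end{equation}

\emph{Step 2: two moments of the plug-in error.}
For any two pairs $(q,\omega)$ and $(q_0,\omega_0)$, with $g=q-q_0$ and
$h=\omega-\omega_0$,
\begin{equation}\label{eq:diff}
\psi(q,\omega)-\psi(q_0,\omega_0)
=\bar g(X_1)+\frac HT\sum_{t=1}^T
\big[h(U_t)(R_t+D_tq_0)+\omega(U_t)D_tg\big].
\end{equation}
Take $(q_0,\omega_0)=(Q,w)$. Then $\E[h(U_t)\delta_t]=0$, and the definition
of $w$ gives the telescoping sum
\[
H\,\E[w(U_1)D_1g]
=\sum_{t\ge1}\gamma^{t-1}\Big(\gamma\int g\,d\mu^\pi_{t+1}
-\int g\,d\mu^\pi_t\Big)=-\E\bar g(X_1).
\]
Hence $Pf_{q,\omega}=H\,\E[h(U_1)D_1g]$. By Jensen's inequality and
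\eqref{eq:cover}, $\|\bar g(X_t)\|_2\le\sqrt B\|g\|$, and so
$\|D_tg\|_2\le2\sqrt B\|g\|$. Cauchy--Schwarz for the mean, and the triangle
inequality in \eqref{eq:diff}, give
\[
|Pf_{q,\omega}|\le2\sqrt BH\|g\|\|h\|,\qquad
(Pf_{q,\omega}^2)^{1/2}\le3B^{3/2}H\|g\|+2H^2\|h\|.
\]
These bounds hold for every pair in $\cQ\times\cW$. Therefore, almost surely,
\begin{equation}\label{eq:moments}
|P\hat f|\le2\sqrt BH^2\kappa_q\kappa_w,\qquad
(P\hat f^2)^{1/2}\le s:=5B^{3/2}H^2\kappa.
\end{equation}

\emph{Step 3: the dependence on the data.}
Let $\beta_j$ and $\alpha_i$ be the coordinates of $q$ and $\omega$ in bases
of the spans of $\cQ$ and $\cW$. Since $\psi$ is affine in each argument,
$f_{q,\omega}$ is a combination of fixed functions with coefficients $1$,
$\alpha_i$, $\beta_j$ and $\alpha_i\beta_j$. Lemma~\ref{lem:linear} thus
applies with $k=(d+1)^2$. Together with \eqref{eq:triangle} and
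\eqref{eq:moments}, it proves \eqref{eq:root} with the first entry of the
minimum.

\emph{Step 4: constants free of $d$.}
Fix $2N$ trajectories. Let $m$ be the average of the three empirical laws of
$U_t$, $(a,X_1)$ and $(a,X_{t+1})$, where $t$ is uniform on $\{1,\dots,T\}$
and $a$ is drawn from $\pi$ at the accompanying state. Choose an
$\epsilon H$-net of $\cQ$ and an $\epsilon B$-net of $\cW$ in $L^2(m)$, with
$\epsilon=1/(3N)$. If $q_0$ and $\omega_0$ are the net points nearest to $q$
and $\omega$, the absolute value of \eqref{eq:diff}, averaged over the $2N$
trajectories, is at most
\[
3BH\int|g|\,dm+6H^2\int|h|\,dm\le9BH^2\epsilon=\frac{6BH^2}{2N}.
\]
So Lemma~\ref{lem:swap} applies with $K=6BH^2$ and $M=(3\Lambda N)^{2v}$.
Since $\ell=O(L)$, this proves \eqref{eq:root} with the second entry.

Finally, let $\Delta$ be the right side of \eqref{eq:root}. Then
$|\MSE-\sigma^2/N|\le2\sigma\Delta/\sqrt N+\Delta^2$, and $\sigma\le3BH^2$.
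By Assumption~\ref{a:nuisance}(i) we may take $\kappa\le2B$. For
$\eta=\kappa\sqrt{L/N}+L/N$, both $\eta/\sqrt N$ and $\eta^2$ are
$O(\max(\kappa,N^{-1/2})L/N)$, because $1\le L=O(\sqrt N)$. This gives
\eqref{eq:drl}.

\medskip
\textbf{MSE of the Q-function-based estimator and MIS.}
For the linear estimates,
\[
P_N\psi(\hat Q,\hat w)=\hat\nu^\top\hat\beta+H\hat\alpha^\top\hat r
-H\hat\alpha^\top\hat\Sigma\hat\beta.
\]
The first term is Method~1 and the second is Method~3. By \eqref{eq:normal},
each equals $H\hat\alpha^\top\hat\Sigma\hat\beta$, so the three estimates
coincide.

\medskip
\textbf{MSE of SIS.}
Coverage gives $b_j(a)\ge\pi(a|X_j)/B$. By \eqref{eq:msa}, $\rho_{1:t}$ is
therefore the density of the law of $(U_1,\dots,U_t)$ in the abstract MDP
under $\pi$, relative to its law in the data. In particular, it is a
nonnegative $\cH_t$-martingale, and
$\E[\rho_{1:t}R_t]=\E[\rho_{1:t}r(U_t)]=\int r\,d\mu_t^\pi$. The second fact
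gives $|\E G-J_\phi|\le\gamma^TH$. The first gives
$\E[\rho_{1:t}\rho_{1:t+j}]=\E\rho_{1:t}^2$ for $j\ge0$, and hence
\[
\Var[G]\le\E\Big(\sum_{t=1}^T\gamma^{t-1}\rho_{1:t}\Big)^2
\le\Big(1+2\sum_{j\ge1}\gamma^j\Big)\sum_{t=1}^T\gamma^{2t-2}\E\rho_{1:t}^2.
\]
The prefactor equals $(1+\gamma)H$. Since $\MSE=\Var[G]/N+(\E G-J_\phi)^2$,
we obtain \eqref{eq:sis}. \qed

\subsection{Proof of Lemma~\ref{lem:linear}}\label{sec:pflinear}

Let $(e_j)$ be an $L^2(P)$-orthonormal basis of the span of $\cF$, modulo null
functions. The null functions form a finite-dimensional space, so almost surely
they all vanish at every $Z_i$. Expanding $\hat f$ in this basis and applying
Cauchy--Schwarz,
\[
[(P_N-P)\hat f]^2\le s^2\sum_j[(P_N-P)e_j]^2.
\]
The sum has at most $k$ terms, each with expectation at most $1/N$. \qed

\subsection{Proof of Lemma~\ref{lem:swap}}\label{sec:pfswap}

Scale so that $K=1$. Replace $\cF$ by $\cF\cup(-\cF)\cup\{0\}$, whose nets
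have size at most $3M$. For $0<\lambda\le1/10$, put
\[
Y=N\sup_{f\in\cF}\big[\lambda(P_N-P)f-4\lambda^2Pf^2\big]\ge0,\qquad
\chi(x,y)=e^{x-y-4y^2}.
\]
With an independent copy $(Z_i')$ of the sample, Jensen's inequality gives
\begin{equation}\label{eq:ghost}
\E e^Y\le\E\sup_{f\in\cF}\prod_{i=1}^N
\chi\big(\lambda f(Z_i),\lambda f(Z_i')\big).
\end{equation}
For $|x|,|y|\le1/10$,
\begin{equation}\label{eq:twopoint}
\frac{\chi(x,y)+\chi(y,x)}2
=e^{-2(x^2+y^2)}\cosh\big((x-y)(1+2x+2y)\big)\le1,
\end{equation}
because $\cosh z\le e^{z^2/2}$ and $1.4^2(x-y)^2/2\le2(x^2+y^2)$.

The right side of \eqref{eq:ghost} is unchanged if each pair $(Z_i,Z_i')$ is
swapped independently with probability $1/2$. Fix the $2N$ points and a net
for them. Whatever the swaps, replacing $f$ by its net point changes the
logarithm of the product by at most $\lambda+8\lambda^2\le1$. So the supremum
is at most $e$ times the sum of the products over the net. By
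\eqref{eq:twopoint}, each of these products has mean at most $1$ over the
swaps. Hence $\E e^Y\le3eM\le9M$. Applying $\max(y,0)^2\le e^y$ to
$y=Y-\log(9M)$ gives $\|Y\|_2\le\ell$.

By the definition of $Y$ and the symmetry of $\cF$,
\[
\|(P_N-P)\hat f\|_2\le4\lambda s^2+\frac{\ell}{\lambda N}.
\]
The claim follows on taking $\lambda=\frac1{10}\min(1,s^{-1}\sqrt{\ell/N})$,
or $\lambda=\frac1{10}$ if $s=0$. \qed

\subsection{Proof of Proposition~\ref{prop:ident}}

It is enough to show that \eqref{eq:msa} holds under $\Prob^\pi$ with the same
$r$ and $p$. Indeed, $\pi$-irrelevance then shows that $U_t$ has law
$\mu_t^\pi$ under $\Prob^\pi$, so that $\E^\pi R_t=\int r\,d\mu_t^\pi$.

If $\phi$ is model-irrelevant, \eqref{eq:msa} holds under either policy
conditionally on $(A_t,S_t)$ and the entire ground past, rewards included. The
tower property gives both claims.

If $\phi$ is $b$-irrelevant, the density of $\Prob^\pi$ relative to $\Prob$ on
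the first $t$ transitions is $\prod_{j\le t}\pi(A_j|S_j)/b(A_j|S_j)$. This
density is $\cH_t$-measurable, so the change of measure leaves the conditional
expectations in \eqref{eq:msa} unchanged. \qed

\end{document}
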